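# Tight evaluation bounds for 1D generalized total variation of higher order, and a simultaneous bisection method for separable convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the denoising of a signal in $[-U,U]^n$ with arbitrary convex fidelity terms and arbitrary convex penalties on $k$th order differences. The functions are given by value oracles, and the output must be within $\epsilon$ of an exact minimizer in every coordinate. For each fixed $k\ge2$, large $n$, and $\epsilon/U$ below a constant depending on $k$, we prove that $\Theta(n^2+n\log\frac U\epsilon)$ evaluations are necessary and sufficient. Our algorithm is deterministic, and its number of arithmetic operations is within a polylogarithmic factor of this bound. The lower bound holds for randomized algorithms and for the usual $\ell_1$ trend filtering penalty.

The evaluation bound follows from a general result. The sum of a known closed convex function and $m$ unknown univariate convex functions, piecewise linear on the integer grid of $[-N,N]$, can be minimized exactly with $O(m\log N)$ evaluations. Consequently, a linearly constrained separable convex program with circuit imbalance at most $\kappa$ and variable ranges at most $2U$ is solved to $\epsilon$-accuracy with $O(m\log\frac{m\kappa U}{\epsilon})$ evaluations. These bounds do not depend on the magnitude, slopes or curvature of the functions.

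**Mathematics Subject Classification** 90C25 · 90C56 · 90C60 · 68Q25

## 1 Introduction

We consider the 1-dimensional denoising problem of order $k$:

$$(k\text{-Denoise})\qquad \min_{x\in[-U,U]^n}\ \sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-k}h_i\big((D^kx)_i\big),\qquad (D^kx)_i=\sum_{l=0}^k(-1)^l\binom kl x_{i+l}. \tag{1}$$

The fidelity functions $f_i$ and regularization functions $h_i$ are convex and continuous on $[-U,U]$ and $[-2^kU,2^kU]$, respectively. They are accessible only through their values. A feasible point is *$\epsilon$-accurate* if it is within $\epsilon$ of an optimal solution in the maximum norm.

Lu and Hochbaum [18] solve the case $k=1$ in $O(n^2\log^2\frac U\epsilon)$ time by combining bisection with propagation of the optimality conditions. They ask whether higher order differences, as used in trend filtering, can be treated similarly. We determine the complexity of that problem. Our method applies to the general separable convex program

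$$(\text{Sep})\qquad \min\Big\{\sum_{j=1}^m g_j(z_j)\ :\ z\in z^0+W,\ \ z_j\in I_j\ (j=1,\dots,m)\Big\}. \tag{2}$$

Here $W$ is a linear subspace, each $I_j$ is a closed interval of length at most $2U$, each $g_j$ is convex and continuous on $I_j$, and the feasible set is nonempty. We prove three results.

1. **Coupled bisections cost no more than independent ones, up to a constant factor.** Let $m$ unknown convex functions be piecewise linear on the integer grid of $[-N,N]$, and let them be coupled by any known closed convex function. The *box-algorithm* finds an exact minimizer with $O(m\log N)$ evaluations (Theorem 5). It solves (2) to $\epsilon$-accuracy with $O(m\log\frac{m\kappa U}\epsilon)$ evaluations and as many linear programs, where $\kappa$ bounds the circuit imbalance of $W$ (Corollary 6).

2. **For integer matrices of fixed treewidth, the arithmetic cost is close to the evaluation count.** This is achieved by the *tree-algorithm*, with the largest subdeterminant in place of $\kappa$ (Theorem 9). For fixed $k$ it solves (1) with $O(M)$ evaluations and $M\log^{O(1)}M$ operations, where $M=n^2+n\log\frac U\epsilon$. For $k=1$ one may take $M=n\log\frac{nU}\epsilon$ (Corollary 10).

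3. **The quadratic term is necessary from order two on.** For fixed $k\ge2$, large $n$ and small $\epsilon/U$, every randomized algorithm needs $\Omega(n^2+n\log\frac U\epsilon)$ evaluations, even if all $h_i=|\cdot|$ (Theorem 11). Hence the term $m\log\kappa$ in the first result cannot be improved in general.

Section 1.1 discusses earlier work and Sect. 2 reduces the problem to a grid. Section 3 presents the bisection rule common to both algorithms. Sections 4 and 5 give the algorithms, Sect. 6 proves the lower bound, and Sect. 7 concludes.

### 1.1 Literature review

For $k=1$, problem (1) is a special case of the dual network flow problem of Ahuja et al. [2]. Fast specialized methods are known for absolute value penalties [16]. Karzanov and McCormick [14] treat (2) over unimodular spaces. For $k\ge2$, quadratic fidelity and $\ell_1$ penalties give trend filtering [15,21], and the network structure is lost.

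Hochbaum and Shanthikumar [11] solve (2) to $\epsilon$-accuracy by proximity and scaling. Each phase uses on the order of $m\Delta$ grid points per variable, where $\Delta$ is the largest subdeterminant of the constraint matrix. For (1) with $k\ge2$, $\Delta$ is exponential in $n$.

A polynomial bound follows by combining their proximity theorem with Jiang's cutting plane method for rational minimizers [13]. This gives $O(m^2\log\frac{m\Delta U}\epsilon)$ evaluations for (2), and $O(n^3+n^2\log\frac U\epsilon)$ for (1). It is the best bound we know how to obtain from the literature. Our bounds are smaller by factors of $m$ and $n$, respectively.

Other algorithms approximate the optimal *value*. They include Chubanov's descent method [7], the algorithm of Dong, Lee and Ye [9], which takes nearly linear time at fixed treewidth, and the algorithm of Dong et al. [8], which makes nearly linearly many subgradient calls. The last is the closest predecessor of our first result, since it also selects adaptively which term to query. The error in these methods is measured against a Lipschitz constant or the objective range. It gives no bound on the distance to a minimizer without a growth assumption. Theorem 11 shows that the two notions of accuracy have different complexities. Its instances are exponentially flat, so it does not apply to well-conditioned problems.

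Several of our tools come from elsewhere:

- Minimizing over a moving box goes back to the boxstep method [19].
- Our rule for moving the box is a form of probabilistic bisection [12], analyzed by exponential weights [17].
- Approximate $\ell_1$ steps with deferred coordinate updates follow the approach of Chen et al. [6].
- The polytope thinning in Sect. 5 is the kernel technique of Agarwal et al. [1].
- The univariate functions in Sect. 6 are a variant of the hard functions in [5,20].

## 2 Notation and preliminaries

We assume $0<\epsilon\le U/2$. An *evaluation* returns the exact value of one univariate function at one point. An *operation* is an addition, subtraction, multiplication, division or comparison of reals, or a rounding to an integer. We make no claim about bit complexity.

An *elementary vector* of $W$ is a nonzero vector of minimal support. The *circuit imbalance* of $W$ is the largest ratio of absolute values of two nonzero entries of an elementary vector [10]. We let $\kappa\ge1$ be a given upper bound on it. Every $y\in W$ is a sum of at most $m$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $y$.

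If $W$ is the range of an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, then Cramer's rule allows $\kappa=\Delta$.

### 2.1 A grid formulation

The following is a version of the proximity theorem of [11].

**Lemma 1** *Let $\hat g_j$ interpolate $g_j$ linearly on a subdivision of $I_j$ of mesh at most $\delta$. Every minimizer $\hat z$ of $\sum_j\hat g_j$ over the feasible set of (2) is $m\kappa\delta$-accurate for (2).*

*Proof* Let $z^*$ be an optimal solution of (2) closest to $\hat z$ in the $\ell_1$ norm, and suppose $\|z^*-\hat z\|_\infty>m\kappa\delta$. Some elementary vector $y$ in the decomposition of $z^*-\hat z$ has $\|y\|_\infty>\kappa\delta$. Hence $|z_j^*-\hat z_j|\ge|y_j|>\delta$ on its support.

For small $\eta>0$, both $\hat z+\eta y$ and $z^*-\eta y$ are feasible. If $y_j>0$, the segment $[\hat z_j,\hat z_j+\eta y_j]$ lies in one cell of the subdivision, and that cell lies to the left of $z_j^*-\eta y_j$. By convexity,

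$$\hat g_j(\hat z_j+\eta y_j)-\hat g_j(\hat z_j)\le g_j(z_j^*)-g_j(z_j^*-\eta y_j).$$

The case $y_j<0$ is symmetric. The left sides have a nonnegative sum, so $z^*-\eta y$ is optimal and closer to $\hat z$, a contradiction. ∎

After an affine change of each coordinate, the interpolated problem is a special case of

$$(\text{Grid})\qquad \min_{z\in\mathbb R^m}\ F(z)=G(z)+\sum_{j=1}^m\varphi_j(z_j). \tag{3}$$

Here $N\ge2$ is an integer and $G$ is a known closed proper convex function with domain in $[-N,N]^m$. Each $\varphi_j$ is convex, is affine between consecutive integers, and can be evaluated at the integers of $[-N,N]$. We extend $\varphi_j$ to $\mathbb R$ by continuing its two end pieces, which takes four evaluations.

## 3 Valid cuts and overview of our approach

For each coordinate we keep a *window* $[c-b,c+b]$, with integers $c$ and $b\ge16$. It is *fine* if $b=16$ and *coarse* otherwise. Write $v=v(z)=(z-c)/b$. Three values of a convex function $\varphi$ determine

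$$\sigma=\frac{\varphi(c+b)-\varphi(c-b)}{2b},\qquad d=\frac{\varphi(c+b)+\varphi(c-b)}2-\varphi(c)\ge0,$$

and the local model $\hat\varphi(z)=\varphi(c)+\sigma(z-c)$.

**Proposition 2** *The local model satisfies*

$$\varphi\ge\hat\varphi+d(|v|-2)\ \text{ on }\mathbb R,\qquad \varphi\le\hat\varphi+d\ \text{ on the window}. \tag{4}$$

*Proof* As a function of $v$, the difference $\varphi-\hat\varphi$ is convex, vanishes at $0$, and equals $d$ at $\pm1$. It is therefore at least $d|v|$ for $|v|\ge1$, and lies between $-d|v|$ and $d$ for $|v|\le1$. ∎

The *elementary losses* of a window are the functions

$$\tfrac18-v,\qquad \tfrac18+v,\qquad\text{and, for a coarse window only,}\quad |v|-3 .$$

They are negative to the right of the center, to the left of it, and near it, respectively. A *loss* is a nonnegative combination of elementary losses, and its *weight* is the sum of the coefficients.

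Fix a minimizer $z^*$. A *valid cut* consists of a loss $\psi_j$ for each current window such that

$$\sum_j\psi_j(z_j^*)\le0. \tag{5}$$

Its weight is the sum of the weights of the $\psi_j$.

Ordinary bisection obtains a correct statement about one coordinate at each step. A valid cut is correct only on average, and may be very wrong for a particular coordinate. We will show that the optimality conditions of the local models always supply either a valid cut or an optimal solution. Each coordinate accumulates its losses, and moves its window after receiving a constant weight. New evaluations are needed only when a window moves.

**The window rule.** Let $L$ be the sum of the losses recorded so far for one coordinate, viewed as a convex function on $[-N,N]$. Initially $L=0$. Let $a$ be the length of the interval $\{L\le\min L+1\}$. Let $\mu$ be the mean of the probability density on $[-N,N]$ proportional to $e^{-L}$. Choose

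$$b=\max\{16,\lfloor a/64\rfloor\},\qquad c\in\mathbb Z\ \text{ with }\ |c-\mu|\le b/16. \tag{6}$$

Thus $a\le68b$ always, and $a\ge64b$ for a coarse window. Put $\lambda=\ln(400N)$.

**Lemma 3 (Window Lemma)** *There is an absolute constant $\theta>0$ with the following property. Starting from $L=0$, repeatedly choose a window by (6) and add to $L$ a loss of that window of weight at most $2\theta$. After $r$ additions of total weight $\Omega$, for every $z\in[-N,N]$:*

*(a) $L(z)\ge\Omega/64-\lambda$;*

*(b) the next window satisfies $|z-c|\le68\,b\,(L(z)+\lambda+17)$.*

*The next window can be computed in $O(\log(r+2))$ operations.*

*Proof* Let $z_0$ minimize $L$. Convexity gives

$$L(z)-L(z_0)\ge|z-z_0|/a-1. \tag{7}$$

Also $\int e^{L(z_0)-L}\ge a/e$. Hence the density $p$ proportional to $e^{-L}$ satisfies

$$p(z)\le e/a,\qquad p(z)\le(e^2/a)\,e^{-|z-z_0|/a}. \tag{8}$$

In particular $|\mu-z_0|\le2e^2a\le15a$.

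Take expectations under $p$. By (6), $\mathbb E(\frac18\pm v)\ge\frac1{16}$. The first bound in (8) gives $\mathbb E|z-c|\ge a/(4e)$, so for a coarse window $\mathbb E(|v|-3)\ge16/e-3>2$. Thus a loss $\psi$ of weight $\omega$ has $\mathbb E\psi\ge\omega/16$.

Moreover $|\psi|\le\omega(|v|+3)$ and $|v|\le68|z-z_0|/a+1021$. The second bound in (8) therefore gives $\mathbb E\,\psi^2e^{|\psi|}\le C\omega^2$ for $\omega\le1/100$, with $C$ absolute. For $\theta$ small enough and $\omega\le2\theta$,

$$\mathbb E e^{-\psi}\le1-\omega/16+C\omega^2\le e^{-\omega/32}.$$

Adding $\psi$ to $L$ multiplies $\int e^{-L}$ by $\mathbb Ee^{-\psi}$. Hence $\int e^{-L}\le2Ne^{-\Omega/32}$.

On the other hand, $L$ is $\Omega$-Lipschitz. Integrating over an interval of length $1/(1+\Omega)$ next to $z$ gives $\int e^{-L}\ge e^{-L(z)-1}/(1+\Omega)$. Since $\ln(1+\Omega)\le\ln64+\Omega/64$ and $128e<400$, part (a) follows.

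For (b), inequality (7) and part (a) give $|z-z_0|\le a(L(z)+\lambda+1)$. Add $|z_0-c|\le15a+b/16$ and use $a\le68b$.

Finally, $L$ is an affine function plus at most $r$ terms $\alpha_i|z-c_i|$. Store the $c_i$ in a balanced search tree with subtree sums of $\alpha_i$ and $\alpha_ic_i$. A value of $L$, the point $z_0$, and the length $a$ are then each found in $O(\log(r+2))$ operations.

In the variable $(z-z_0)/a$, the function $e^{L(z_0)-L}$, extended by zero, is unimodal and at most 1. It has integral at least $1/e$ and the exponential tail given by (7). Riemann sums with a constant number of terms, each computed to constant accuracy, therefore determine $\mu$ within $a/2200\le b/32$. Rounding adds at most $1/2\le b/32$. ∎

Suppose now that all losses come from valid cuts, and that no window receives weight above $2\theta$. Summing (5) over the cuts gives $\sum_jL_j(z_j^*)\le0$. By Lemma 3(a),

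$$\text{the total weight of all cuts is at most }64m\lambda,\qquad\text{and}\qquad L_j(z_j^*)\le(m-1)\lambda\ \text{ for all }j. \tag{9}$$

## 4 The approach for arbitrary convex coupling: box-algorithm

Let $Q$ be the product of the current windows. For a coarse window we use $\hat\varphi_j$ and $d_j$ from Sect. 3. For a fine window we evaluate all 33 integer points, let $\hat\varphi_j$ equal $\varphi_j$ on the window, continue its end pieces outside, and set $d_j=0$. Inequalities (4) hold in both cases.

The function $\hat F=G+\sum_j\hat\varphi_j$ is known. We obtain a vector $w$ from it as follows.

*Case 1: the domain of $G$ misses the interior of $Q$.* By separation there is $w\ne0$ with $w^\top(z-c)\ge\sum_jb_j|w_j|$ on the domain of $G$. Set

$$\psi_j=b_j|w_j|/8-b_jw_jv_j.$$

*Case 2: the domain of $G$ meets the interior of $Q$.* Let $\hat z$ minimize $\hat F$ over $Q$. The KKT conditions give a vector $w$, normal to $Q$ at $\hat z$, such that $\hat z$ minimizes $\hat F(z)+w^\top z$ over $\mathbb R^m$. Set

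$$\psi_j=d_j(|v_j|-3)+b_j|w_j|/8-b_jw_jv_j.$$

The weight of $\psi_j$ is $b_j|w_j|$ in Case 1 and $d_j+b_j|w_j|$ in Case 2.

**Lemma 4** *In both cases $(\psi_j)$ is a valid cut. Its weight can vanish only in Case 2, and then $\hat z$ is optimal for (3).*

*Proof* Case 1 is immediate. In Case 2, normality gives $w^\top(\hat z-c)=\sum_jb_j|w_j|$. Therefore

$$\hat F(z^*)-\hat F(\hat z)\ge\sum_jb_j|w_j|-w^\top(z^*-c).$$

By (4),

$$0\ge F(z^*)-F(\hat z)\ge\hat F(z^*)-\hat F(\hat z)+\sum_jd_j\big(|v_j(z_j^*)|-3\big)\ge\sum_j\psi_j(z_j^*).$$

If the weight is zero, this chain forces $F(\hat z)=F(z^*)$. ∎

> **Step 0:** Set every $L_j=0$ and compute the windows and local models.
>
> **Step 1:** Compute the cut of Lemma 4. If its weight is zero, return $\hat z$.
>
> **Step 2:** Multiply the cut by the largest factor for which no window's accumulated weight would exceed $\theta$. Give each window its loss.
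>
> **Step 3:** For each window whose accumulated weight equals $\theta$, add its accumulated loss to $L_j$, and compute a new window and local model. Go to Step 1.

AlgoBox 1: box-algorithm for problem (3).

Every round but the last replaces a window. By (9), applied with the not yet recorded losses included, there are at most $64m\lambda/\theta$ replacements. Each window costs $O(1)$ evaluations. This proves:

**Theorem 5** *For every known closed proper convex $G$ with domain in $[-N,N]^m$, the box-algorithm deterministically finds an exact minimizer of (3) with $O(m\log N)$ evaluations. It takes $O(m\log N)$ rounds, each of which solves convex problems involving only $G$ and the local models. The constants are absolute.*

For (2), divide each nondegenerate $I_j$ into $2N$ equal parts, with $N=\lceil m\kappa U/\epsilon\rceil$. Let $G$ be the indicator function of the rescaled feasible set. A round then requires at most two linear programs with their dual solutions. The first minimizes $\max_j|v_j|$ over the feasible set, and the second minimizes $\hat F$ over $Q$. Lemma 1 gives:

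**Corollary 6** *Given a bound $\kappa$ on the circuit imbalance of $W$, an $\epsilon$-accurate solution of (2) is found deterministically with $O(m\log\frac{m\kappa U}\epsilon)$ evaluations and as many linear programs, each with $O(m)$ variables and constraints.*

## 5 The approach for fixed treewidth: tree-algorithm

Solving a linear program in every round is expensive. We now reduce the cost of a round to a polylogarithmic amount for the problem

$$\min_{x\in[-U,U]^n}\ \sum_{j=1}^mg_j(a_j^\top x). \tag{10}$$

The matrix $A$ with rows $a_j^\top\neq0$ is integral, its first $n$ rows form the identity, and $\Delta$ is a given bound on its absolute subdeterminants. Each $g_j$ is convex and continuous on $[-\|a_j\|_1U,\|a_j\|_1U]$. The graph that joins two columns whenever they share a row has treewidth at most a fixed constant $\tau$.

### 5.1 Pinning rows

Let $N_0=\lceil m\Delta U/\epsilon\rceil$. Interpolate each $g_j$ at the multiples of $\delta=U/N_0$, and continue the end pieces. By Lemma 1 it suffices to minimize the interpolated objective exactly.

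Add $\Gamma\operatorname{dist}(x_i,[-U,U])$ to the $i$th function, for $i\le n$. Here $\Gamma>\sum_j\|a_j\|_1s_j$, where $s_j$ is the larger absolute end slope of the $j$th interpolant. Clipping a point outside $[-U,U]^n$ now strictly lowers the objective, so the bounds on $x$ can be dropped.

Rescale so that $\delta$ becomes the integer $K=(C_0m\Delta N_0)^2$, with $C_0$ a large absolute constant. We must minimize $F(z)=\sum_j\varphi_j(z_j)$ over $W=\operatorname{range}A$, where all breakpoints are multiples of $K$. The minimizers lie in $[-N,N]^m$ for $N=KN_0n\Delta$. The choice of $K$ ensures

$$\lambda=O\Big(\log\frac{m\Delta U}\epsilon\Big),\qquad 1088(m\lambda+17)+16<K/\Delta. \tag{11}$$

Choose $z^*=Ax^*$, with $x^*$ an optimal vertex of the arrangement of hyperplanes $a_j^\top x\in K\mathbb Z$. By Cramer's rule, each $z_j^*$ either belongs to $K\mathbb Z$ or has distance at least $K/\Delta$ from it.

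In this section $\sigma_j$ and $d_j$ come from the three-point formulas for all windows. If a new window is fine and has $d_j>0$, it contains a multiple of $K$. We then *pin* row $j$ permanently: we set $c_j$ to that multiple and put $b_j=\sigma_j=d_j=0$. A pinned row receives no more losses. The other rows are *free*, and a free row with $d_j>0$ has a coarse window.

Provided (9) holds when the row is pinned, Lemma 3(b) and (11) place $z_j^*$ at distance less than $K/\Delta$ from the chosen multiple. Hence

$$z_j^*=c_j\quad\text{for every pinned row}. \tag{12}$$

### 5.2 Cuts from two approximate $\ell_1$ problems

Write $\|w\|=\sum_jb_j|w_j|$, and define

$$\nu_0=\min\{\|w\|:A^\top w=0,\ c^\top w=-1\},\qquad \nu_1=\min\{\|w\|:A^\top(w+\sigma)=0\}. \tag{13}$$

An *approximate solution* of problem $i\in\{0,1\}$ is a feasible $w$, together with numbers $p_j^\pm\ge0$ on the free rows, such that

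$$b_jw_j=p_j^+-p_j^-,\qquad \Lambda_i:=\sum_j(p_j^++p_j^-)\le2\nu_i.$$

If problem 0 is infeasible, put $\Lambda_0=\nu_0=\infty$. The losses of an approximate solution are $p_j^+(\frac18-v_j)+p_j^-(\frac18+v_j)$. Under (12), their sum at $z^*$ is

$$\Lambda_i/8-w^\top(z^*-c). \tag{14}$$

**Lemma 7** *Assume (12).*

*(a) If $\Lambda_0\le8$, the losses of solution 0 form a valid cut of positive weight.*

*(b) If $\Lambda_0>8$, the losses of solution 1, together with the losses $d_j(|v_j|-3)$ on the free rows, form a valid cut. If its weight is zero, every $z\in W$ with $|z_j-c_j|\le b_j$ for all $j$ is optimal.*

*Proof* In (a) we have $w^\top(z^*-c)=1$, so (14) is nonpositive. By (12), $w$ is nonzero on some free row, so the weight is positive.

In (b) we have $\nu_0>4$. Linear programming duality for the two problems (13) gives $z',y\in W$ with

$$|z_j'-c_j|\le b_j/4,\qquad |y_j|\le b_j,\qquad -\sigma^\top y=\nu_1.$$

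The point $\hat z=z'+\frac34y$ lies in all windows and agrees with $z^*$ on pinned rows. Since $w+\sigma$ is orthogonal to $W$,

$$\sigma^\top(z^*-\hat z)=-w^\top(z^*-c)+w^\top(z'-c)+\tfrac34\nu_1\ge-w^\top(z^*-c)-\tfrac14\Lambda_1+\tfrac38\Lambda_1.$$

The right side is (14). By (4),

$$0\ge F(z^*)-F(\hat z)\ge\sigma^\top(z^*-\hat z)+\sum_{j\text{ free}}d_j\big(|v_j(z_j^*)|-3\big),$$

which proves validity.

If the weight is zero, then $d_j=w_j=0$ on the free rows. For $z$ as in the statement, (4) gives $F(z^*)-F(z)\ge-w^\top(z^*-z)=0$. ∎

### 5.3 Maintaining the approximate solutions

For fixed $\tau$, a binary tree decomposition of width $O(\tau)$ and depth $O(\log n)$ can be found in linear time [3,4]. Assign each row to a bag containing its support, and attach the rows of each bag through a balanced binary tree. After removing branches without rows and making the tree binary, we obtain a tree whose leaves are the rows. Each root-leaf path has at most $H=O(\log m)$ nodes.

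The *boundary* of a node is the set of columns that occur both in a row below it and in some other row. It is contained in a bag, so it has size $O(\tau)$.

A *packet* at a leaf is a convex combination of the elementary losses of its row. A packet at any other node is a convex combination of packets of its children. Thus a packet represents a family of losses of total weight 1. Below, "polylog" means $\log^{O(1)}m$, with constants depending on $\tau$.

**Lemma 8** *One can maintain polylog many packets per node so that:*

*(a) a change in one row requires recomputing only the nodes on its root path, at polylog cost;*

*(b) the cut of Lemma 7 is obtained as a nonnegative combination of root packets at polylog cost;*

*(c) if $\Lambda_0>8$, a point $z\in W$ with $|z_j-c_j|\le b_j/4$ for all $j$ is obtained at cost $m\cdot\mathrm{polylog}$.*

*Proof* A *state* of a node is a pair $(w,t)$, with $w$ indexed by the rows below the node and $t\in\mathbb R$, such that $\sum_j(w_j+t\sigma_j)a_j$ is supported on the boundary. Its *cost* is $\sum_jb_j|w_j|$. Its *trace* is

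$$\Big(\sum_j(w_j+t\sigma_j)a_j,\ \ t,\ \ \sum_jc_jw_j\Big),$$

a vector of dimension $O(\tau)$. Let $B$ be the set of traces of states of cost at most 1.

Put $\eta=1/(2H)$. At each node we store a subspace $S$ and a symmetric list of $\eta^{-O(\tau)}$ *generators*. Let $\tilde B$ be $S$ plus the convex hull of the generators, or $S$ alone if the list is empty. We maintain three invariants:

- Each vector of $S$ is the trace of a state of cost zero.
- Each generator has a packet, with coefficients $p_j^\pm$ on $\frac18\mp v_j$, and is the trace of a state with $b_jw_j=p_j^+-p_j^-$ on the free rows.
- $B\subseteq(1+\eta)^h\tilde B$, where $h$ is the number of nodes on the longest downward path.

*Merging.* A state of an internal node is a pair of states of its children whose traces are compatible: they have the same $t$, and their first components cancel outside the parent's boundary. The compatible pairs of traces form a subspace $E$, and the parent's trace is a linear function $\pi$ on $E$. Let

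$$P=\operatorname{conv}\{(g',0),(0,g'')\}+(S'\times S''),$$

where $g'$ and $g''$ range over the children's generators.

At a leaf we work instead in the plane of pairs $(w_j,t)$. There $E$ is the subspace of states and $\pi$ is the trace. We take $P=\operatorname{conv}\{(\pm1/b_j,0)\}+(\{0\}\times\mathbb R)$ for a free row, and $P=\mathbb R^2$ for a pinned row. The two generators $(\pm1/b_j,0)$ carry the losses $\frac18\mp v_j$.

In either case let $S_0$ be the subspace part of $P$. The coefficient vectors of convex combinations that lie in $E+S_0$ form a polytope defined by nonnegativity and $O(\tau)$ equations. Its vertices have $O(\tau)$ nonzero entries, so they can be enumerated at polylog cost. For each vertex, add a vector of $S_0$ to the combination to reach $E$, and apply $\pi$.

This expresses $\pi(P\cap E)$ as the convex hull of polylog many candidates plus the subspace $S=\pi(S_0\cap E)$. Each candidate inherits a packet from its convex combination.

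*Thinning.* Work modulo $S$, in the span of the candidates. If this span is zero, keep no generator. Otherwise let $q$ be its dimension, and choose a basis of maximum volume among the candidates. In this basis all candidates lie in $[-1,1]^q$. Keep the basis, one candidate from each occupied cube of a grid of side $\eta/q$, and the negatives of these.

Every candidate differs from a kept one by a vector of $\ell_1$ norm at most $\eta$, and the unit $\ell_1$ ball lies in $\tilde B$. Hence

$$\tilde B\subseteq\pi(P\cap E)\subseteq(1+\eta)\tilde B. \tag{15}$$

Since costs add over the children, the invariants follow by induction.

We also store at each node the sum of the $d_j$ below it. When this sum is positive, we store the packet proportional to the family $d_j(|v_j|-3)$. This proves (a).

At the root a trace is a pair $(t,c^\top w)$, and $B\subseteq2\tilde B$. Find the smallest total coefficient of a nonnegative combination of generators that equals $(0,-1)$ modulo $S$. Do the same for the target set $\{1\}\times\mathbb R$. These two small linear programs give approximate solutions of (13), proving (b).

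For (c), we have $(0,-1)\notin8\tilde B$ at the root. So there is a linear functional that equals 1 at $(0,-1)$ and is at most $1/8$ on $\tilde B$.

Suppose a node has a functional bounded by $\beta$ on its set $\tilde B$. By (15), its composition with $\pi$ is bounded by $(1+\eta)\beta$ on $P\cap E$. By polyhedral duality, this composition extends from $E$ to a functional with the same bound on $P$. The extension is found by a linear program in $O(\tau)$ variables, and it splits into one functional for each child.

Continuing to the leaves, we obtain functionals $y_jw_j$ with $|y_j|\le b_j/4$. By construction $y^\top w=-c^\top w$ whenever $A^\top w=0$. Thus $c+y\in W$. ∎

### 5.4 The algorithm

Losses travel down the tree lazily. Each node holds a nonnegative combination of its packets. To *push* a node is to pass this combination to its children or, at a leaf, to the window of its row. Put $\theta'=\theta/(H+1)$.

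> **Step 0:** Set every $L_j=0$, compute the windows, and build the structure of Lemma 8.
>
> **Step 1:** Compute the cut of Lemma 7. If its weight is zero, return the first $n$ coordinates of the point in Lemma 8(c), in the original scale.
>
> **Step 2:** Scale the cut to weight $\theta'$ and deposit it at the root.
>
> **Step 3:** Apply the following rules until neither applies, then go to Step 1.
>
> (i) If a node holds weight at least $\theta'$, push it.
>
> (ii) If a window has received weight at least $\theta$, push all nodes on its root path, from the top down. Add the window's accumulated loss to $L_j$, compute the new window, pin the row if required, and recompute the path.

AlgoBox 2: tree-algorithm for problem (10).

A path is emptied before it is recomputed, so every packet in transit refers to current windows.

Define the *load* of a window as the weight it has received plus all weight held on its root path. Before Step 2 every load is less than $\theta+H\theta'$. The deposit raises it to less than $2\theta$, and pushes never increase a load. So if at any moment all packets in transit were delivered, no window would have received more than $2\theta$.

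It follows that (9) holds as long as the cuts deposited so far are valid. When a row is pinned, nothing is in transit to it, so (9) applies to its recorded $L_j$ and yields (12). By Lemma 7 the next cut is then valid. Inductively all cuts are valid, and the returned point is optimal for the interpolated problem.

By (9) there are $O(m\lambda H)$ rounds and $O(m\lambda)$ window replacements. Each application of rule (i) moves weight at least $\theta'$ down one level, so there are $O(m\lambda H^2)$ of them. A round, a push and a path recomputation each have polylog cost. A new window takes $O(1)$ evaluations and $O(\log(m\lambda))$ operations. We have proved:

**Theorem 9** *Under the assumptions stated after (10), with $\tau$ fixed, let $M=m\log\frac{m\Delta U}\epsilon$. The tree-algorithm deterministically finds an $\epsilon$-accurate solution with $O(M)$ evaluations and $M\log^{O(1)}M$ operations. The constants in the operation bound depend on $\tau$.*

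For (1), the matrix $A$ consists of the identity and $D^k$, and the treewidth is at most $k$. Every row has $\ell_1$ norm at most $2^k$, so Hadamard's inequality allows $\Delta=2^{kn}$. For $k=1$ the matrix is totally unimodular.

**Corollary 10** *For fixed $k$, problem (1) is solved deterministically to $\epsilon$-accuracy with $O(M)$ evaluations and $M\log^{O(1)}M$ operations, where $M=n^2+n\log\frac U\epsilon$. For $k=1$ this holds with $M=n\log\frac{nU}\epsilon$.*

## 6 A matching lower bound for every order $k\ge2$

We construct instances whose solution is obtained by forward propagation, in which errors grow by a factor of $k$ every $k+1$ positions. The last coordinate then depends on linearly many digits of each of linearly many hidden numbers.

### 6.1 Hiding a number in a convex function

For $t\in[0,1)$, let $m_r$ be the midpoint of the dyadic interval determined by the first $r$ binary digits of $t$. Define

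$$\chi_t(u)=\sup_{r\ge0}\ 4^{-r}\big(|u-m_r|-2^{-r}\big).$$

This function is convex and 1-Lipschitz. Since $|t-m_r|\le2^{-r-1}$, it vanishes at $t$ and is positive elsewhere.

Suppose $|u-m_r|\ge4\cdot2^{-r}$. Then the $r$th term exceeds $4^{-r}|u-t|/2$, while every later term is at most $4^{-r}|u-t|/4$. Hence the first $r$ digits of $t$ determine $\chi_t$ in a neighborhood of $u$.

We may therefore strengthen the oracle. On a query $u$, it discloses further digits of $t$ until the number $r$ of known digits satisfies $|u-m_r|\ge4\cdot2^{-r}$.

Suppose the undisclosed digits are uniform, and let $X$ be the number of digits that a query discloses. At any level at most eight midpoints violate the stopping condition, so $\Pr(X>i)\le8\cdot2^{-i}$. Consequently

$$\mathbb E\,2^{X/2}\le2^{3/2}\sum_{i\ge1}2^{-i/2}<8. \tag{16}$$

### 6.2 The instances

Put $p=k+1$, $s=(-1)^k$ and $J=\lfloor(n-1)/p\rfloor$. Renumber the positions so that the last is $Jp$. The first then lies between $-k$ and $0$.

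For $y\in[-1,1]^J$ and $y_0=0$, define $\xi=\xi(y)$ as follows. Set $\xi_i=0$ for $i\le0$. On the positions $(j-1)p,\dots,jp$, let $\xi$ take the values

$$y_{j-1},\quad\frac{ky_{j-1}+sy_j}{k^2-1},\quad\underbrace{0,\dots,0}_{k-2},\quad\frac{sy_{j-1}+ky_j}{k^2-1},\quad y_j. \tag{17}$$

Then $\|\xi\|_\infty\le1$. Call row $i$ of $D^k$ *inner* if $i\equiv0$ or $1\pmod p$, and *outer* otherwise. In the local numbering of (17), the two inner rows are $\xi_0-k\xi_1+s\xi_k$ and $\xi_1-sk\xi_k+s\xi_{k+1}$. Both vanish, so $D^k\xi=0$ on all inner rows.

Let $\bar x_i=\frac U{2p}\operatorname{dist}(i,2p\mathbb Z)$. Its second difference has magnitude $U/p$ when centered at a multiple of $p$, and is zero otherwise. An outer row has exactly one multiple of $p$ in the interior of its stencil, and an inner row has none. Thus $D^k\bar x$ vanishes on inner rows and has magnitude at least $U/p$ on outer rows.

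Put $\rho=U/(2^{k+1}p)$ and $x(y)=\bar x+\rho\,\xi(y)\in[-U,U]^n$. The sign vector $\zeta$ of $D^kx(y)$ equals that of $D^k\bar x$, so it does not depend on $y$. The hidden numbers are

$$t_j=\frac12+\frac{ky_{j-1}+sy_j}{2p},\qquad j=1,\dots,J. \tag{18}$$

They lie in $[0,1)$ for almost all $y$. Define

$$f_i^0(x)=\begin{cases}\rho\,\chi_{t_j}\!\Big(\frac12+\frac{(k-1)(x-\bar x_i)}{2\rho}\Big),& i=(j-1)p+1,\ 1\le j\le J,\\[2pt] |x-\bar x_i|,& i\le0\ \text{ or }\ (i\bmod p)\in\{2,\dots,k-1\},\\[2pt] 0,&\text{otherwise.}\end{cases}$$

The instance has $f_i(x)=f_i^0(x)-((D^k)^\top\zeta)_i\,x$ and $h_i=|\cdot|$. The $f_i$ are convex and $2^{k+1}$-Lipschitz. The objective equals

$$\sum_if_i^0(x_i)+\sum_i\Big(|(D^kx)_i|-\zeta_i(D^kx)_i\Big).$$

It is nonnegative and vanishes at $x(y)$. At any zero, the functions $f_i^0$ fix all positions $i\le0$ and the local positions $1,\dots,k-1$ of each block. The two inner rows then determine the local positions $k$ and $k+1$, block by block. So $x(y)$ is the unique minimizer.

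### 6.3 Counting digits

Suppose a randomized algorithm makes at most $T$ evaluations and succeeds with probability at least $2/3$ on every instance. Draw $y$ uniformly from $[-1,1]^J$. Fix the algorithm's random choices so that its success probability $q$ over $y$ is at least $2/3$. Let $\epsilon'=\epsilon/\rho$, and assume $\epsilon'\le1/240$.

By (18), $t$ is uniform on a parallelepiped $\Pi\subseteq[0,1]^J$ of volume $p^{-J}$, and each $t_j$ has density at most $p$. The oracle is defined for every $t\in[0,1)^J$. Up to a null set, the possible runs partition this cube into *cells*, which are products of dyadic intervals. On a cell, the output and the numbers $r_j$ of disclosed digits are constant. Put

$$\delta_j=\frac{3\epsilon'}{2p\,k^{J-j}},\qquad R_j=\Big\lfloor\log_2\frac{k^{J-j}}{60J\epsilon'}\Big\rfloor,\qquad R=\sum_{j=1}^J\log_2\frac{k^{J-j}}{60J\epsilon'}.$$

By (18), increasing $t_j$ alone by $\delta_j$ leaves $y_1,\dots,y_{j-1}$ unchanged. For $i\ge j$ it changes $y_i$ by $3\epsilon'k^{i-J}$ in absolute value. We exclude three events.

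*Event $E_1$: for some $j$ with $R_j\ge0$, the interval $(t_j,t_j+\delta_j]$ contains a multiple of $2^{-R_j}$.* Its probability is at most $\sum_jp\,\delta_j2^{R_j}\le1/40$.

*Event $E_2$: $|y_i|>1-3\epsilon'k^{i-J}$ for some $i$.* Its probability is at most $6\epsilon'\le1/40$.

*Event $E_3$: $r_j>R_j$ for all $j$.* This implies $\sum_jr_j\ge R$. If $t$ were uniform on the whole cube, (16) would apply conditionally at each query and give $\mathbb E\,2^{\sum_jr_j/2}\le8^T$. The density of $t$ is at most $p^J$, so Markov's inequality gives

$$\Pr(E_3)\le p^J\,8^T\,2^{-R/2}. \tag{19}$$

Take a successful $t\in\Pi$ outside these events. Let $j$ be the first index with $r_j\le R_j$, and increase $t_j$ by $\delta_j$. The new point is in the same cell because $E_1$ fails, and it is in $\Pi$ because $E_2$ fails. The output is unchanged, but the last coordinate of the minimizer has moved by $3\epsilon$. So the algorithm fails at the new point.

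On each cell this map is a translation into the same cell. It is therefore injective and preserves volume, which gives

$$q-\tfrac1{20}-\Pr(E_3)\le1-q.$$

Since $q\ge2/3$, we obtain $\Pr(E_3)>1/10$. Now (19) yields $T\ge R/6-\frac J3\log_2p-2$, where

$$R=\tfrac12J(J-1)\log_2k+J\log_2(1/\epsilon')-J\log_2(60J).$$

This proves:

**Theorem 11** *Fix $k\ge2$. Let $n$ be sufficiently large, and let $\epsilon\le U/(480\cdot2^k(k+1))$. Every randomized algorithm that finds an $\epsilon$-accurate solution of (1) with probability at least $2/3$ makes $\Omega(n^2+n\log\frac U\epsilon)$ evaluations in the worst case. This holds even if all $h_i=|\cdot|$, the $f_i$ are $2^{k+1}$-Lipschitz, the minimizer is unique, and the oracle also returns subdifferentials.*

## 7 Conclusion and future directions

With arbitrary convex functions and accuracy measured in the solution, first order denoising takes nearly linear time. Every fixed higher order has evaluation complexity $\Theta(n^2+n\log\frac U\epsilon)$ in the range of Theorem 11, and the same arithmetic complexity up to polylogarithmic factors. The difference comes from the circuit imbalance, which determines how many digits of each univariate search are needed. By Theorem 5, the coupling between the searches costs only a constant factor in evaluations.

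Several questions remain. The polylogarithmic factor in Theorem 9 may be removable, and its exponent may not need to grow with the treewidth. We have not determined the dependence on $k$ when $k$ grows with $n$, or the bit complexity. Our constants are large and we have not implemented the algorithms, so their practical value is open.
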